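# Gaussian Kernel Decay Quantizes the Rank of Gabor Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram matrix of a Gabor or multi-Gabor dictionary on a planar lattice is a twisted convolution, and coefficient-domain matching pursuit is fast when its kernel decays quickly. We show that this decay also governs the space spanned by the dictionary. If a matrix-valued twisted convolution on $\mathbb Z^2$ with twist $\theta$ has Gaussian decay at rate $\kappa$, then its von Neumann rank $r$ lies in $\mathbb Z+c\theta$ for an integer $c$ with $|c|\kappa\le\pi r/2$. No spectral gap is assumed. For scalar kernels, every $r\in[0,1]$ permitted by this rule occurs. For irrational $\theta$, every $r\in[0,1]$ occurs under any prescribed envelope $e^{-o(|n|^2)}$, so Gaussian decay is the threshold for quantization. For windows in $L^2(\mathbb R)$, we deduce a completeness criterion that is sharp at every irrational density above one. We also extend Linnell's independence theorem to infinite sums, with the exact Gaussian rate for every planar lattice.

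## 1 Introduction

Given a lattice $\Lambda\subset\mathbb R^2$ of density $D$ and a window $g\in L^2(\mathbb R)$, all inner products between the Gabor atoms $\pi(\lambda)g$ are determined by the kernel
$$h(\lambda)=\langle g,\pi(\lambda)g\rangle,\qquad\lambda\in\Lambda.$$
Průša, Holighaus and Balazs [19] use this fact to run matching pursuit (MP) in the coefficient domain. Each iteration subtracts a truncated copy of $h$, so its cost is set by the decay of $h$. The limit of exact MP is the projection onto the closed span of the atoms [16]. The size of that span, and the number of linear relations between the atoms, are measured by the rank per lattice point of the Gram matrix. This leads to the question of which ranks are compatible with a given decay.

Two cases are classical. A nonzero, finitely supported scalar kernel has full rank. This is Linnell's theorem [14], which implies that finitely many lattice shifts of a nonzero window are linearly independent. (Without the lattice assumption, independence can fail even for Schwartz windows [8].) If instead the kernel decays rapidly and zero is isolated in the spectrum, then K-theory places the rank in $\mathbb Z+D^{-1}\mathbb Z$ [5, 18, 20]. A spectral gap of the Gram matrix amounts to a lower frame bound on the span, and decay alone does not provide one.

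We answer the question for kernels with Gaussian decay, without assuming a gap. The rank lies in an explicit finite set (Theorem 1). For scalar kernels this set is exactly right, and at irrational density no weaker type of decay restricts the rank at all (Theorem 2). Three consequences follow for windows on the real line.

- For $D\ge1$, a nonzero dictionary whose kernel is $O(e^{-\gamma|\lambda|^2})$ is complete once $\gamma$ exceeds an arithmetic constant $\gamma_D<\pi/(2\lfloor D\rfloor)$. The constant is optimal for irrational $D$.
- For every lattice, we find the critical Gaussian decay rate of the coefficients in a nontrivial relation $\sum_\lambda b_\lambda\pi(\lambda)g=0$. For $D\ge2$ it is $\frac\pi2(D-1)$.
- For $D>1$, the Gaussian asymptotically minimizes the size of the truncated kernel, among fixed windows and rectangles of a fixed aspect ratio.

Completeness for $D\ge1$ is classical for the Gaussian [1, 17]. Gröchenig, Haimi and Romero [10] proved it on rational lattices for several classes of windows, including finite combinations of Hermite functions. For these combinations, our criterion removes the rationality assumption. Gröchenig [9] used rapidly decaying relations to show that finite sections of redundant Gabor frames are badly conditioned. Hardy-type theorems for the ambiguity function [3, 11] assume decay on the whole plane, and a version for sampled Fourier pairs is given in [15].

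Related questions arise for flat bands in physics. Isolated flat bands of periodic finite-range models have Chern number zero [4], and the Chern number bounds the mean hopping range of a flat-band Hamiltonian from below [12]. Kapit and Mueller [13] used an identity of Perelomov [17] to construct flat bands with Gaussian hopping. Kernels of their type are the extremal examples in Theorem 2 with $|c|=1$.

Section 2 fixes notation. Section 3 states the main results, and Sections 4 and 5 apply them. All proofs are in the Appendix.

## 2 Preliminaries

We write $z\wedge z'=x\omega'-\omega x'$ for $z=(x,\omega)$ and $z'=(x',\omega')$. The fractional part of $\theta$ is $\{\theta\}$. Inner products are linear in the first argument. Time-frequency shifts are normalized by
$$\pi(x,\omega)f(s)=e^{2\pi i\omega(s-x/2)}f(s-x),\qquad \pi(z)\pi(z')=e^{-\pi i z\wedge z'}\pi(z+z').$$
The Gaussian $g_0(s)=2^{1/4}e^{-\pi s^2}$ satisfies $\langle g_0,\pi(z)g_0\rangle=e^{-\pi|z|^2/2}$.

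### 2.1 Multi-Gabor Dictionaries

Let $\Lambda=B\mathbb Z^2$ with $\det B=\theta>0$. Its density is $D=1/\theta$. Hop size $a$ with $M$ channels corresponds to $D=M/a$. Windows $g_1,\dots,g_N\in L^2(\mathbb R)$ generate the dictionary $\{\pi(\lambda)g_w\}$, whose kernel is the matrix-valued function
$$h(\lambda)=\big(\langle g_v,\pi(\lambda)g_w\rangle\big)_{w,v=1}^N .$$
A union of Gabor dictionaries on commensurable lattices, as in [19], takes this form on the intersection of the lattices.

A scalar or matrix-valued function $h$ on $\Lambda$ has *Gaussian rate* $\gamma>0$ if there are $C,\alpha,\beta>0$ with $\alpha\beta=\gamma^2$ and
$$\|h(x,\omega)\|\le C\exp\big(-\max\{\alpha x^2,\beta\omega^2\}\big),\qquad(x,\omega)\in\Lambda. \tag{1}$$
This condition is adapted to rectangular truncation. It is weaker than $\|h(\lambda)\|\le Ce^{-\gamma|\lambda|^2}$.

Let $P_{\mathcal V}$ be the projection onto the closed span $\mathcal V$ of the dictionary. For a unit vector $f$, define the *captured fraction*
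$$\rho=\frac1\theta\int_{\mathbb R^2/\Lambda}\|P_{\mathcal V}\pi(z)f\|^2\,dz. \tag{2}$$
Thus $1-\rho$ is the limiting residual energy of MP, averaged over the shifts of the input.

### 2.2 Twisted Convolution and Rank

For $\theta\in\mathbb R$, define unitary operators on $\ell^2(\mathbb Z^2)$ by
$$(W_nv)(k)=e^{\pi i\theta\, n\wedge k}v(k-n),\qquad W_mW_n=e^{\pi i\theta\,m\wedge n}W_{m+n}.$$
A summable kernel $t:\mathbb Z^2\to\mathbb C^{N\times N}$ defines the *twisted convolution* $T=\sum_nt(n)\otimes W_n$ with twist $\theta$. Its matrix entries are $t(k-j)e^{\pi i\theta\,k\wedge j}$.

These operators generate a von Neumann algebra $\mathcal M$. It is the commutant of the operators
$$(S_jv)(k)=e^{\pi i\theta\,k\wedge j}v(k-j),$$
and it is a factor when $\theta$ is irrational. Every $X\in\mathcal M$ has a kernel $\hat X$, and $\tau(X)=\operatorname{Tr}\hat X(0)$ is a faithful normal trace with $\tau(1)=N$. We write $\|X\|$ for the operator norm and $\|X\|_p=\tau(|X|^p)^{1/p}$.

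The *rank* of $X$ is the trace of the projection onto the closure of its range. It lies in $[0,N]$, and it equals $N$ exactly when $X$ is injective.

The Gram matrix $G$ of a dictionary is the twisted convolution with kernel $h(Bn)$. If $h$ is summable, then $\rho$ does not depend on $f$, and
$$\operatorname{rank}G=\theta\rho. \tag{3}$$
Moreover, $\rho=1$ exactly when the dictionary is complete, and $\rho=0$ exactly when all windows vanish. This is a form of Rieffel's dimension formula [21]. A short proof is included in Appendix A.1.

## 3 The Rank of a Kernel with Gaussian Decay

Let $\ell=(\ell_1,\ell_2)$ be an invertible linear map of $\mathbb R^2$, and put $\kappa=|\det\ell|$. We consider kernels satisfying, for some $C$,
$$\|t(n)\|\le C\exp\big(-\max\{\ell_1(n)^2,\ell_2(n)^2\}\big),\qquad n\in\mathbb Z^2. \tag{4}$$
Condition (1) implies (4) for $t(n)=h(Bn)$, with $\kappa=\gamma\theta$.

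**Theorem 1.** *Let $\theta\in\mathbb R$ and $N\ge1$. Let $T$ be a twisted convolution of rank $r$ whose kernel satisfies (4). Then there is an integer $c$ such that*
$$r-c\theta\in\mathbb Z\qquad\text{and}\qquad|c|\,\kappa\le\frac\pi2\,r. \tag{5}$$

The operator need not be self-adjoint or have closed range, and the constant $C$ plays no role. For a finitely supported kernel, $\kappa$ can be taken arbitrarily large, so the rank is an integer.

**Theorem 2.** *Let $N=1$.*

*(a) Fix $\theta$ and $\ell$. Every $r\in[0,1]$ that satisfies (5) for some integer $c$ is the rank of a positive semidefinite twisted convolution obeying (4).*

*(b) Let $\theta$ be irrational, and let $\varphi:\mathbb Z^2\to[0,\infty)$ satisfy $\varphi(n)=o(|n|^2)$. Every $r\in[0,1]$ is the rank of a positive semidefinite twisted convolution with $|t(n)|\le e^{-\varphi(n)}$.*

At irrational twist, therefore, neither exponential decay nor decay like $e^{-|n|^2/\log(2+|n|)}$ restricts the rank, whereas each Gaussian rate leaves finitely many values.

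The difficulty in Theorem 1 is that the range projection of $T$ has no evident regularity. We therefore multiply the kernel by exponential weights and study a regularized log-determinant, in the manner of the Ronkin function of a polynomial. This function is convex in the weight, which forces the rank to be independent of the weight. Its Laplacian dominates the Sobolev energies of two approximate projections. Gaussian decay and a maximum principle then produce a weight at which those energies are small. Finally, a projection of finite energy has a quantized trace.

## 4 Consequences for Gabor Dictionaries

### 4.1 Completeness

For non-integer $D>1$, put
$$\gamma_D=\frac\pi2\max\Big\{\frac{c+sD}{|c|}\ :\ c,s\in\mathbb Z,\ 0<c+sD<1\Big\}.$$
For integer $D\ge1$, put $\gamma_D=0$. Every admissible pair has $s\ne0$ and hence $|c|\ge\lfloor D\rfloor$. The quotient is smaller than $1/|c|$. So the maximum exists, and $\gamma_D<\pi/(2\lfloor D\rfloor)$.

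**Corollary 3.** *Consider a dictionary on a lattice of density $D$, with windows in $L^2(\mathbb R)$ that are not all zero.*

*(a) If its kernel has Gaussian rate $\gamma$, then $\rho=c+sD$ for integers $c,s$ with $|c|\gamma\le\pi\rho/2$.*

*(b) If, in addition, $D\ge1$ and $\gamma>\gamma_D$, then the dictionary is complete.*

*(c) Conversely, let $D>1$ be irrational. Every $\rho\in(0,1]$ allowed by (a) is attained by a single window whose kernel has Gaussian rate $\gamma$. In particular, (b) fails at $\gamma=\gamma_D$. Under an envelope as in Theorem 2(b), every $\rho\in(0,1]$ is attained.*

For example, if $D=\sqrt2$ and $\gamma=\pi/6$, the possible captured fractions are exactly $\sqrt2-1$, $2\sqrt2-2$ and $1$.

The ambiguity function of a nonzero finite combination of Hermite functions is a polynomial times $e^{-\pi|z|^2/2}$. Its kernel thus has every rate $\gamma<\pi/2$. Since $\gamma_D<\pi/2$, such a window generates a complete system on every lattice with $D\ge1$.

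### 4.2 Linear Independence of Infinite Sums

For a lattice of covolume $\theta$, put
$$\gamma^*=\frac{\pi}{2\theta}\max\big\{\{\theta\},\,1-\{\theta\}\big\}\quad\text{if }\theta\notin\mathbb Z,\qquad\gamma^*=0\quad\text{if }\theta\in\mathbb Z .$$

**Corollary 4.** *Let $g\in L^2(\mathbb R)$ be nonzero, and let $(b_\lambda)_{\lambda\in\Lambda}$ have Gaussian rate $\gamma>\gamma^*$. Then*
$$\sum_{\lambda\in\Lambda}b_\lambda\pi(\lambda)g=0\quad\Longrightarrow\quad b=0 .$$
*If $\theta\notin\mathbb Z$, the implication fails for some nonzero $g$ and some $b$ of Gaussian rate $\gamma^*$.*

As in Linnell's theorem, no decay or smoothness of the window is required.

## 5 Practical Considerations

The implementation in [19] stores a rectangle containing the kernel entries above a threshold $\epsilon$. Fix an aspect parameter $\sigma>0$. Let $K(\epsilon)$ be the number of lattice points in the smallest rectangle $[-\sigma R,\sigma R]\times[-R/\sigma,R/\sigma]$ that contains $\{\lambda:|h(\lambda)|>\epsilon\}$. If there is no such rectangle, set $K(\epsilon)=\infty$.

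**Corollary 5.** *Let $D>1$ and let $g\in L^2(\mathbb R)$ be nonzero. Its kernel has no Gaussian rate above $\pi/2$, and*
$$\limsup_{\epsilon\to0}\frac{K(\epsilon)}{\log(1/\epsilon)}\ge\frac{8D}{\pi}.$$
*Equality holds for the Gaussian dilated to match $\sigma$.*

In particular, no window design makes the kernel of a redundant Gabor dictionary finite. The bound applies to each redundant component of a multi-Gabor dictionary. For $D=4$ and $\epsilon=10^{-4}$, the leading term is about 94, while [19] reports a $9\times9$ Gaussian kernel.

The corollary is an asymptotic statement about one fixed window on $\mathbb R$. It does not exclude smaller kernels for windows tuned to a single threshold, and in $\mathbb C^L$ every kernel is finite.

## 6 Conclusion and Outlook

Gaussian decay of a twisted convolution kernel on $\mathbb Z^2$ replaces the spectral gap in the quantization of its rank, and it bounds the integer label with a sharp constant. Completeness, independence of infinite sums and the asymptotic size of the truncated kernel all follow from the single condition (5).

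We have not classified the kernels for which equality holds in (5). Signals in several variables and unions of incommensurable lattices also remain open. The convexity argument in Lemma 8 works on any $\mathbb Z^m$, but Lemma 6 depends on the dimension being two.

## A Proofs

### A.1 Proof of (3)

Since $G$ is bounded, so is the analysis operator $\mathcal Cf=(\langle f,\pi(Bn)g_w\rangle)_{n,w}$. We have $G=\mathcal C\mathcal C^*$ and $\mathcal C\pi(Bj)=S_j\mathcal C$. The partial isometry $V$ in the polar decomposition of $\mathcal C$ satisfies the same intertwining relation. Further, $V^*V=P_{\mathcal V}$, and $VV^*$ is the range projection of $G$.

Put $f_w=V^*(\delta_0\otimes e_w)$. Since $S_n\delta_0=\delta_n$, we get
$$Vf=(\langle f,\pi(Bn)f_w\rangle)_{n,w},\qquad\operatorname{rank}G=\sum_w\|f_w\|^2 .$$
For $\|f\|=1$, Moyal's identity gives
$$\theta\rho=\int_{\mathbb R^2/\Lambda}\|V\pi(z)f\|^2dz=\sum_w\int_{\mathbb R^2}|\langle\pi(z)f,f_w\rangle|^2dz=\sum_w\|f_w\|^2 .$$
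The assertions about $\rho=0$ and $\rho=1$ follow because $f$ is arbitrary and the integrand in (2) is continuous. ∎

### A.2 Proof of Theorem 1

For $\xi\in\mathbb R^2$, let $\alpha_\xi$ be the trace-preserving automorphism of $\mathcal M$ that multiplies $\hat X(n)$ by $e^{i\xi\cdot\ell(n)}$. Its generators $\partial_1,\partial_2$ multiply $\hat X(n)$ by $i\ell_1(n)$ and $i\ell_2(n)$. They are derivations and commute with taking adjoints. Define the energy
$$\mathcal E(X)=\|\partial_1X\|_2^2+\|\partial_2X\|_2^2=\sum_n|\ell(n)|^2\|\hat X(n)\|_{\rm HS}^2\in[0,\infty].$$
Call $X$ *smooth* if $\xi\mapsto\alpha_\xi X$ is $C^\infty$ in norm, or equivalently if $\hat X$ decays faster than every power. Smooth elements are stable under holomorphic functional calculus.

We use one result from K-theory ([5, 18, 20], and [7] for arbitrary real $\theta$): *for every smooth projection $P\in\mathcal M$ there is an integer $c$, its Chern number up to sign, such that*
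$$\tau(P)-c\theta\in\mathbb Z,\qquad|c|\kappa=2\pi\big|\tau(P[\partial_1P,\partial_2P])\big| .$$
The factor $\kappa$ comes from the change of coordinates $\ell$.

Since $\partial_jP$ is off-diagonal with respect to $P$, we have $\|(\partial_jP)P\|_2^2=\frac12\|\partial_jP\|_2^2$. Cauchy–Schwarz then yields the known energy bound [6, Prop. 2.1]
$$|c|\kappa\le2\pi\|\partial_1P\|_2\|\partial_2P\|_2\le\pi\mathcal E(P). \tag{6}$$

We first remove the smoothness assumption. Integrality of the Chern number for Sobolev projections goes back to [2]. We need a statement about the trace, and obtain it by adapting the mollification argument of Schoen and Uhlenbeck [22].

**Lemma 6.** *If $P\in\mathcal M$ is a projection with $\mathcal E(P)<\infty$, then there is an integer $c$ with $\tau(P)-c\theta\in\mathbb Z$ and $|c|\kappa\le\pi\mathcal E(P)$.*

*Proof.* Let $H_s$ multiply $\hat X(n)$ by $e^{-s|\ell(n)|^2}$. This map is a Gaussian average of the $\alpha_\xi$. It is therefore positive, unital, trace-preserving and contractive in all norms used here. We have $\|\hat X(n)\|\le\|X\|_1$, and $\sum_ne^{-s|\ell(n)|^2}\le C/s$ for $0<s\le1$. Hence
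$$\|H_sX\|\le\frac Cs\|X\|_1,\qquad\|H_sX\|^2\le\frac Cs\|X\|_2^2 . \tag{7}$$

Put $P_s=H_sP$. Differentiating $H_{s-\sigma}(P_\sigma^2)$ in $\sigma$ and using $P^2=P$ gives
$$P_s-P_s^2=2\sum_{j=1}^2\int_0^sH_{s-\sigma}\big((H_\sigma\partial_jP)^2\big)\,d\sigma .$$
Given $\eta>0$, write $\partial_jP=Y_j+Z_j$ with self-adjoint summands, where $Y_j$ has a finitely supported kernel and $\|Z_j\|_2\le\eta$. Apply the operator inequality $(Y+Z)^2\le2Y^2+2Z^2$ in the integrand.

The terms with $Y_j$ contribute at most $4s\sum_j\|Y_j\|^2$ in norm. For the terms with $Z_j$, use the first bound in (7) when $\sigma\le s/2$ and the second when $\sigma>s/2$. In both ranges the integrand has norm $O(\eta^2/s)$. As $\eta$ is arbitrary, $\|P_s-P_s^2\|\to0$ as $s\to0$.

The spectrum of $P_s$ thus lies in $[0,\eta_s]\cup[1-\eta_s,1]$ with $\eta_s\to0$. For small $s$, the projection $Q_s=1_{(1/2,1]}(P_s)$ is smooth, and $\tau(Q_s)\to\tau(P)$. On the spectrum of $P_s$, this indicator function has Lipschitz constant at most $(1-2\eta_s)^{-1}$.

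For self-adjoint $X,X'$ one has $\|f(X)-f(X')\|_2\le\operatorname{Lip}(f)\|X-X'\|_2$. Taking $X=P_s$ and $X'=\alpha_\xi P_s$ and letting $\xi\to0$ gives
$$\mathcal E(Q_s)\le(1-2\eta_s)^{-2}\mathcal E(P).$$
By (6), there are integers $c_s$ with $\tau(Q_s)-c_s\theta\in\mathbb Z$ and $|c_s|\kappa\le\pi(1-2\eta_s)^{-2}\mathcal E(P)$. These integers are bounded, so $c_s$ is constant along some sequence $s\to0$. Passing to the limit proves the lemma. ∎

**Lemma 7.** *Let $E>0$ and $r\ge0$. Suppose that no integer $c$ satisfies both $r-c\theta\in\mathbb Z$ and $|c|\kappa\le\pi E$. Then there is $\delta>0$ such that, for all $A\in\mathcal M$,*
$$0\le A\le1,\quad\operatorname{rank}A=r,\quad\tau(A)\ge r-\delta\quad\Longrightarrow\quad\mathcal E(A)>E .$$

*Proof.* Otherwise there are $0\le A_k\le1$ of rank $r$ with $\tau(A_k)\to r$ and $\mathcal E(A_k)\le E$. Their kernels satisfy
$$\sum_{|\ell(n)|>R}\|\hat A_k(n)\|^2_{\rm HS}\le E/R^2 .$$
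So a subsequence converges in $\|\cdot\|_2$ to some $P$ in the unit ball of $\mathcal M$, and $\mathcal E(P)\le E$ by Fatou's lemma.

The range projections $P_k$ of $A_k$ satisfy $\|P_k-A_k\|_2^2\le\tau(P_k-A_k)\to0$. Hence $P$ is a projection of trace $r$. This contradicts Lemma 6. ∎

Now let $T$ be as in Theorem 1. For $y\in\mathbb C^2$, let $T_y$ have kernel $e^{y\cdot\ell(n)}t(n)$. By (4), this is an entire family of smooth elements. For $y\in\mathbb R^2$ and $u\in\mathbb R$, put $X=e^uT_y$ and
$$F(y,u)=\tfrac12\tau\log(1+X^*X),\qquad A=1-(1+X^*X)^{-1},\qquad A'=1-(1+XX^*)^{-1}.$$

**Lemma 8.** *The function $F$ is convex in $y$ and convex in $u$. It satisfies*
$$\Delta_yF\ge\mathcal E(A)+\mathcal E(A'),\qquad\frac{\partial F}{\partial u}=\tau(A)=\tau(A').$$
*For every $y$, the operators $T_y$, $A$ and $A'$ have rank $r$, and $F(y,u)/u\to r$ as $u\to\infty$.*

*Proof.* Fix $v\in\mathbb R^2$, and write $U=(1+X^*X)^{-1}$ and $U'=(1+XX^*)^{-1}$. Let $X(z)=e^uT_{y+zv}$, and let $Y$ be its derivative at $z=0$. Then $\partial_vX=iY$, where $\partial_v=v_1\partial_1+v_2\partial_2$.

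The function $f(z)=\tau\log(1+X(z)^*X(z))$ depends only on $\operatorname{Re}z$, because imaginary shifts act by the automorphisms $\alpha_\xi$. At $z=0$,
$$\partial_z\partial_{\bar z}f=\tau(UY^*Y)-\tau(UX^*YUY^*X)=\tau(U'YUY^*),$$
where we used $1-XUX^*=U'$. Consequently,
$$\frac{d^2}{ds^2}F(y+sv,u)\Big|_{s=0}=2\big\|U'^{1/2}(\partial_vX)U^{1/2}\big\|_2^2 . \tag{8}$$
This proves convexity in $y$.

Let $\Pi$ be the projection onto the graph of $X$. Then $\Pi=JJ^*$ and $1-\Pi=J'J'^*$, with the isometries
$$J=\begin{pmatrix}1\\X\end{pmatrix}U^{1/2},\qquad J'=\begin{pmatrix}-X^*\\1\end{pmatrix}U'^{1/2}.$$
Applying $\partial_v$ to $\Pi\binom1X=\binom1X$ gives
$$J'^*(\partial_v\Pi)J=U'^{1/2}(\partial_vX)U^{1/2}.$$
Since $\partial_v\Pi$ is off-diagonal with respect to $\Pi$, the right side of (8) equals $\|\partial_v\Pi\|_2^2$. The diagonal entries of the $2\times2$ matrix $\Pi$ are $1-A$ and $A'$. Hence (8) is at least $\|\partial_vA\|_2^2+\|\partial_vA'\|_2^2$. Summing over the two coordinate directions gives the inequality for $\Delta_yF$.

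Direct differentiation gives $\partial F/\partial u=\tau(A)=\tau(A')$. This quantity increases to $\operatorname{rank}T_y$ as $u\to\infty$. So $F$ is convex in $u$, and $F(y,u)/u\to\operatorname{rank}T_y$.

The function $y\mapsto\operatorname{rank}T_y$ is therefore a pointwise limit of convex functions. It is convex and bounded on $\mathbb R^2$, so it equals its value $r$ at the origin. Finally, $A$ and $A'$ have the same rank as $T_y$. ∎

We can now prove the theorem. Suppose that (5) fails for every integer $c$. Then $r>0$. Since the integers are discrete, the hypothesis of Lemma 7 holds for some $E>r/2$. Lemmas 7 and 8 provide $\delta>0$ such that, at every point $(y,u)$,
$$\frac{\partial F}{\partial u}\ge r-\delta\quad\Longrightarrow\quad\Delta_yF>2E. \tag{9}$$
We construct a point that violates (9).

*Step 1: growth bounds.* Choose $q$ with $r/4<q<E/2$, and write $|y|_1=|y_1|+|y_2|$. We have
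$$y\cdot\ell(n)\le\frac qr|y|_1^2+\frac r{4q}\max_j\ell_j(n)^2 .$$
Since $r/(4q)<1$, condition (4) gives $\|T_y\|\le C'e^{(q/r)|y|_1^2}$. As $T_y$ has rank $r$, there is a constant $C_0$ with
$$F(y,u)\le ru+q|y|_1^2+C_0\qquad(u\ge0). \tag{10}$$
Convexity gives $F(y,u)\ge2F(0,u)-F(-y,u)$. Hence
$$F(y,u)\ge ru-q|y|_1^2-o(u)\qquad(u\to\infty), \tag{11}$$
where the $o(u)$ term does not depend on $y$.

*Step 2: a barrier.* On the closed first quadrant, write $z=y_1+iy_2$ and set
$$\Psi(y)=\frac E2|y|^2+\eta\operatorname{Im}(z^2\log z)-Ky_1y_2,\qquad\eta=\frac{E/2-q}{\pi},$$
with $\Psi(0)=0$. Choose $K$ so large that $\Psi(1,1)\le-4q-1$. The function $\Psi$ is continuous, and $\Delta\Psi=2E$ in the open quadrant.

Since $\operatorname{Im}(z^2\log z)=2y_1y_2\log|y|+(y_1^2-y_2^2)\arg z$, we have
$$\Psi(y)-q|y|_1^2\ge\frac{\pi\eta}2|y|^2+\big(2\eta\log|y|-K-2q\big)y_1y_2 .$$
Thus $\Psi-q|y|_1^2$ is nonnegative on the two half-axes and tends to $+\infty$ at infinity. It is bounded below by $-C_1$ for some $C_1>0$. The rescaled functions $\Psi_R(y)=R^2\Psi(y/R)$ have the same Laplacian and the same properties, with lower bound $-C_1R^2$.

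*Step 3: the maximum principle.* Fix $L>C_1/\delta$ and put $u=LR^2$. By (10), the function
$$\Phi(y)=F(y,u)-\Psi_R(y)$$
attains its maximum over the closed quadrant at some point $y_*$. Also by (10), $\Phi\le ru+C_0$ on the half-axes. By (11),
$$\Phi(R,R)\ge ru+R^2-o(R^2).$$
For large $R$, the point $y_*$ is therefore interior, and $\Phi(y_*)\ge ru$. At an interior maximum,
$$\Delta_yF(y_*,u)\le2E .$$

On the other hand,
$$F(y_*,u)\ge ru+\Psi_R(y_*),\qquad F(y_*,0)\le q|y_*|_1^2+C_0\le\Psi_R(y_*)+C_1R^2+C_0 .$$
Convexity in $u$ now gives, for large $R$,
$$\frac{\partial F}{\partial u}(y_*,u)\ge\frac{F(y_*,u)-F(y_*,0)}u\ge r-\frac{C_1R^2+C_0}{LR^2}\ge r-\delta .$$
This contradicts (9). ∎

### A.3 Proof of Theorem 2

The ranks $0$ and $1$ are attained by multiples of the identity. Assume $0<r<1$.

(a) Write $r=s+c\theta$ with integers $s$ and $c\ne0$ such that $\mu:=\pi r/(2|c|\kappa)\ge1$. Choose a real matrix $B$ with $\det B=r$ and
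$$\frac\pi2|Bn|^2=\mu\,|\ell(n_1,cn_2)|^2 .$$
This is possible because the quadratic form on the right has determinant $(\pi r/2)^2$.

The Gaussian $g_0$ generates a complete system on every lattice of covolume at most one [1, 17]. By (3), its Gram matrix $G_0$ on $B\mathbb Z^2$ has rank $r$. This matrix has twist $r$ and kernel $e^{-\pi|Bn|^2/2}$.

In the algebra with twist $\theta$, put $W'_n=(-1)^{sn_1n_2}W_{(n_1,cn_2)}$. Then
$$W'_mW'_n=e^{\pi ir\,m\wedge n}W'_{m+n},\qquad(W'_n)^*=W'_{-n},\qquad\tau(W'_n)=\delta_{n,0}.$$
So the self-adjoint operator $T=\sum_ne^{-\pi|Bn|^2/2}W'_n$ has the same moments as $G_0$, and hence the same spectral distribution. It is positive semidefinite and has rank $r$. Its kernel is bounded by $e^{-|\ell(n)|^2}$, which implies (4).

(b) We may assume $\varphi(n)\ge|n|$. We construct operators $T_k\ge0$, each with Gaussian decay at some rate. Let $P_k$ be the join of the range projections of $T_1,\dots,T_k$, with $P_0=0$.

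Suppose that $d_k=r-\tau(P_k)>0$. The group $\mathbb Z+\theta\mathbb Z$ is dense. Part (a) therefore provides an operator $T'\ge0$ with Gaussian decay whose range projection $Q$ satisfies $d_k/2\le\tau(Q)<d_k$.

The average of $\alpha_\xi Q$ over a period cell is $\tau(Q)\cdot1$. So for some $\xi$, the projection $Q'=\alpha_\xi Q$ satisfies
$$\tau\big(Q'(1-P_k)\big)\ge(1-r)\,d_k/2 .$$
Set $T_{k+1}=\alpha_\xi T'$. Since $(1-P_k)Q'(1-P_k)\le P_{k+1}-P_k$, we obtain
$$(1-r)\,d_k/2\le\tau(P_{k+1})-\tau(P_k)\le\tau(Q)<d_k .$$
Thus $d_k$ stays positive and tends to zero.

Since $\varphi(n)=o(|n|^2)$, there are $\varepsilon_k>0$ with $\varepsilon_k|\hat T_k(n)|\le2^{-k}e^{-\varphi(n)}$ for all $n$. The sum $T=\sum_{k\ge1}\varepsilon_kT_k$ converges in norm and obeys the required bound. By positivity, $\ker T=\bigcap_k\ker T_k$. Hence $\operatorname{rank}T=\lim_k\tau(P_k)=r$. ∎

### A.4 Proof of Corollary 3

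Apply Theorem 1 to $G$, with $\kappa=\gamma\theta$ and $r=\theta\rho$. Dividing (5) by $\theta$ gives (a). If $D\ge1$ and $0<\rho<1$, then (a) shows that $D$ is not an integer and that $\gamma\le\gamma_D$. This proves (b).

For (c), Theorem 2 supplies an operator $T\ge0$ with the required decay and rank $\theta\rho\le\theta$. It remains to realize $T$ as a Gram matrix.

Apply Appendix A.1 to the complete Gaussian system on $\Lambda$. This gives an isometry $V:L^2(\mathbb R)\to\ell^2(\mathbb Z^2)$ with $V\pi(Bj)=S_jV$ and $\tau(VV^*)=\theta$. Since $\mathcal M$ is a factor, there is a partial isometry $U\in\mathcal M$ such that $U^*U$ is the range projection of $T$ and $UU^*\le VV^*$.

Set $g=V^*UT^{1/2}\delta_0$. Then $\pi(Bj)g=V^*UT^{1/2}\delta_j$, and so
$$\langle\pi(Bj)g,\pi(Bk)g\rangle=\langle T\delta_j,\delta_k\rangle .$$
By (3), the captured fraction of this dictionary is $\rho$. ∎

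### A.5 Proof of Corollary 4

The operator $T=\sum_jb_{Bj}S_j$ is a scalar twisted convolution with twist $-\theta$. Suppose that $b\ne0$ and $\sum_\lambda b_\lambda\pi(\lambda)g=0$.

Choose a Schwartz function $f$ with $\langle g,f\rangle\ne0$, and put $v(n)=\langle g,\pi(Bn)f\rangle$. Then $v$ is a nonzero element of $\ell^2(\mathbb Z^2)$. The intertwining relation of Appendix A.1 gives $Tv=0$. The rank of $T$ therefore satisfies $0<r<1$.

By Theorem 1, $\theta\notin\mathbb Z$, and $\gamma\theta\le\pi r/(2|c|)$ for some $c\ne0$ with $r-c\theta\in\mathbb Z$. If $|c|=1$, then $r$ equals $\{\theta\}$ or $1-\{\theta\}$. If $|c|\ge2$, then $r/|c|<1/2$. In either case $\gamma\le\gamma^*$, a contradiction.

Conversely, let $\theta\notin\mathbb Z$. Apply Theorem 2(a) with twist $-\theta$, rank $r=\max\{\{\theta\},1-\{\theta\}\}$ and $|c|=1$. It gives a nonzero $b$ of Gaussian rate $\gamma^*$ and a nonzero $v\in\ell^2$ with $\sum_jb_{Bj}S_jv=0$.

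For $z\in\mathbb R^2$, put $g_z=\sum_nv(n)\pi(Bn)\pi(z)g_0$. The synthesis operator intertwines $S_j$ with $\pi(Bj)$, so $\sum_\lambda b_\lambda\pi(\lambda)g_z=0$. Finally,
$$\langle g_z,\pi(z)g_0\rangle=\sum_nv(n)\,e^{-\pi|Bn|^2/2}\,e^{-2\pi i\,Bn\wedge z}$$
is a nonzero Fourier series in $z$. Hence $g_z\ne0$ for some $z$. ∎

### A.6 Proof of Corollary 5

Suppose that the kernel has Gaussian rate $\gamma$. Since $0<\rho\le1<D$, the integer $c$ in Corollary 3(a) is nonzero. Therefore $\gamma\le\pi/2$.

Let $R_\epsilon$ be the value of $R$ that defines $K(\epsilon)$. The rectangle with parameter $R$ contains $4DR^2+O(R+1)$ lattice points. If the stated bound failed, there would be $\gamma>\pi/2$ and $\epsilon_0>0$ with $\gamma R_\epsilon^2\le\log(1/\epsilon)$ for all $\epsilon\le\epsilon_0$.

For a lattice point with $0<|h(x,\omega)|\le\epsilon_0$, let $\epsilon$ increase to $|h(x,\omega)|$. This gives
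$$|h(x,\omega)|\le\exp\big(-\gamma\max\{x^2/\sigma^2,\sigma^2\omega^2\}\big).$$
Only finitely many entries exceed $\epsilon_0$. So $h$ has Gaussian rate $\gamma>\pi/2$, a contradiction.

For the dilated Gaussian, $h(x,\omega)=\exp(-\frac\pi2(x^2/\sigma^2+\sigma^2\omega^2))$. Hence $R_\epsilon^2\sim\frac2\pi\log(1/\epsilon)$, and equality holds. ∎
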